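# The Memory Needed to Find an Emerging Cluster in a Data Stream with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream clustering algorithm must spend memory on points that later turn out to be noise. We determine how much, in a basic high-dimensional model. Among $n$ points of the cube $\{\pm1\}^d$, read in one pass, about $\mu=n^\alpha$ are $\rho$-correlated with an unknown center and the rest are uniform noise. We assume $\omega(\log n)\le d\le n^{o(1)}$ and $\rho^2d\ge32\ln n$, so that the cluster is a dense micro-cluster and the noise contains none. Write $\rho^2=(d/\ln n)^{s-1+o(1)}$. For $\alpha<1/2$ and $\rho^4d=o(\ln n)$, we prove that detecting the cluster takes
$$\min\{\,n/\mu,\ (n/\mu^2)^{1/s}\,\}\cdot n^{\pm o(1)}$$
bits. The answer falls to $n^{1\pm o(1)}/\mu^2$ when $\rho^4d\ge32\ln n$, and to $n^{o(1)}$ when $\alpha>1/2$. The same memory suffices to recover the center, if running time is unrestricted. The main contribution is the lower bound, which exceeds the known $n/\mu^2$ bound by a polynomial factor. It also holds for a Gaussian cluster in Gaussian noise.

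**Keywords:** Density based clustering, Evolving data streams, Memory lower bounds.

## 1 Introduction

When a new cluster appears in a stream, its first points look like outliers. An algorithm that discards them may miss the cluster, and one that keeps every outlier runs out of memory. DenStream, by Cao, Ester, Qian and Zhou [6], is organized around this difficulty. It holds doubtful points in an outlier buffer, and prunes those that do not attract neighbors quickly enough. If the stream has total weight of order $n$ and a dense micro-cluster must weigh $\mu$, it allows for at least order $n/\mu$ micro-clusters.

That much memory is natural when there are $n/\mu$ clusters to report. We ask what the noise alone costs: *how much memory is needed to notice one new cluster when everything else is uniform noise?* There are three natural approaches.

1. Keep a sample. About $n/\mu$ points suffice to see the cluster.
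2. Keep a short-lived outlier buffer. If two cluster points can be recognized as neighbors, about $n/\mu^2$ points suffice, by the birthday paradox.
3. Keep moments. The clustering features of [21, 6] are moments of order one and two, and moments of higher order can be maintained in the same way.

In this paper, we show that the best of these three is optimal among all one-pass algorithms, in the following model. Noise is uniform on $\{\pm1\}^d$, with $\omega(\log n)\le d\le n^{o(1)}$. Each coordinate of a cluster point agrees with a hidden center with probability $(1+\rho)/2$, where $\rho^2d\ge32\ln n$. Put $\mu=n^{\alpha+o(1)}$ with $0<\alpha<1$, and $\rho^2=(d/\ln n)^{s-1+o(1)}$. Up to factors $n^{o(1)}$, the necessary and sufficient memory is as follows.

| Range | Bits | Optimal method |
|---|---|---|
| $\alpha>\frac12$ | $1$ | moments |
| $\alpha<\frac12$, $\ \rho^4d\ge32\ln n$ | $n/\mu^2$ | outlier buffer |
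| $\alpha<\frac12$, $\ \rho^4d=o(\ln n)$, $\ s>\frac{1-2\alpha}{1-\alpha}$ | $(n/\mu^2)^{1/s}$ | moments |
| $\alpha<\frac12$, $\ \rho^4d=o(\ln n)$, $\ s\le\frac{1-2\alpha}{1-\alpha}$ | $n/\mu$ | sample |

We do not settle the boundary $\alpha=1/2$, or the window in which $\rho^4d/\ln n$ is a positive constant below 32. The lower bound in the second row follows from the needle problem [16, 5]. The lower bounds in the last two rows are new, and have the following consequences.

- Noise can be as expensive as $n/\mu$ real clusters. This happens in any dimension growing slightly faster than $\log n$.
- Memory has a threshold where pairs of cluster points become recognizable. For $\alpha\le1/3$, crossing it changes the memory by a factor of about $\mu$.
- For $s=0$ there is a second jump. Almost $n/\mu>\sqrt n$ bits are needed for every $\alpha<1/2$, while $n^{o(1)}$ bits suffice for every $\alpha>1/2$.
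- In the third row, a fixed table of moments cannot be polynomially improved by any adaptive or nonlinear summary.

Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the algorithms, and Section 5 proves the lower bounds. Section 6 treats evolving streams and Gaussian data. Section 7 concludes.

## 2 Related work

Density-based clustering became widespread with DBSCAN [11]. BIRCH [21], CluStream [1] and DenStream [6] summarize data by micro-clusters, and the pruning rule of DenStream resembles Lossy Counting [17]. Alet et al. [2] find dense regions by sampling. The streaming DBSCAN of Mo, Song and Ding [18] makes several passes, and its memory bound is linear in the number of outliers. These are upper bounds, and they do not say what noise must cost.

When the cluster is one repeated item, the problem is well understood. CountSketch [7] finds it among singletons in about $n/\mu^2$ words. The matching lower bound for random streams is the *needle problem* [3], solved by Lovett and Zhang [16] and by Braverman et al. [5]. Garg et al. [12] extend that approach to planted bicliques and sparse Gaussian means, obtaining $n/\mu^2$ times factors that depend on the dimension and the signal. To our knowledge, $n^{1+o(1)}/\mu^2$ was the best lower bound for our problem.

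For Gaussian mixtures, a separation of about $d^{1/4}$ is the classical limit of methods based on pairwise distances [8, 4], and higher moments go below it [15]. The algorithms of Section 4 adapt these standard ideas. Tradeoffs between memory and samples are known for tensor PCA and non-Gaussian component analysis [10, 22], where the low-order moments vanish by construction.

Our lower bound borrows two ideas. The first is to follow a truncated computation and take a union bound over memory states. It comes from Raz [20] and Garg, Raz and Tal [14], and was developed for noisy parity in [13, 23]. That method needs nearly uncorrelated hypotheses, whereas here even one coordinate of a cluster point has correlation $\rho=n^{-o(1)}$ with the center. The second is to hide a signal by perturbing the noise, as in the moment matching of Diakonikolas, Kane and Stewart [9]. Our perturbation is chosen anew for every memory state, from the spectrum of the current posterior.

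## 3 Fundamental Concepts

We use the damped window model with one arrival per step and half-life $n$. A point of age $t$ has weight $2^{-t/n}$, so the total weight is $\Theta(n)$. The first definition follows [6], with the root-mean-square radius that DenStream maintains.

**DEFINITION 3.1.** (*core-micro-cluster*) A group of points $x_t$ with weights $w_t$ and weighted centroid $c$ is a core-micro-cluster if $\sum w_t\ge\mu$ and $\sum w_t|x_t-c|^2/\sum w_t\le\epsilon^2$.

Let $\Omega=\{\pm1\}^d$ and $p=3\mu/n$.

**DEFINITION 3.2.** (*noise stream, planted stream*) The noise stream consists of $n$ independent uniform points of $\Omega$. In the planted stream, a center $\theta\in\Omega$ is drawn uniformly. Each of the $n$ points is then independently a cluster point with probability $p$, and a uniform point otherwise. Relative to the uniform distribution, a cluster point has density
$$\ell_\theta(x)=\prod_{i=1}^d(1+\rho\,\theta_ix_i).$$

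Throughout, $n\to\infty$, $0<\rho\le1$ and $D=d/\ln n$. We assume that, for constants $\alpha\in(0,1)$ and $s\in[0,1]$,
$$\mu=n^{\alpha+o(1)},\quad d=n^{o(1)},\quad D\to\infty,\quad \rho^2d\ge32\ln n,\quad \rho^2=D^{s-1+o(1)}.\tag{3.1}$$
Inequalities are asserted for large $n$. "With high probability" means with probability $1-o(1)$.

**PROPERTY 3.1.** *Let $\epsilon^2=d(1-\rho^2/2)$. With high probability, at time $n$ the planted stream contains a core-micro-cluster and the noise stream contains none.*

*Proof.* All weights lie in $[1/2,1]$, and the squared radius of a group is $d-|c|^2$. With high probability the planted stream has at least $2\mu$ cluster points. By Hoeffding's inequality, their centroid satisfies $\theta_ic_i\ge0.9\rho$ for all $i$.

For a fixed group of $u\ge\mu$ noise points, the coordinates of $c$ are independent and subgaussian with variance proxy at most $2/u$. Hence $\mathbb E\exp(u|c|^2/8)\le2^{d/2}$, and $\Pr[|c|^2\ge\rho^2d/2]\le2^{d/2}n^{-2u}$. Summing over the at most $n^u$ groups of each size $u\ge\mu$ gives $o(1)$. ∎

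**DEFINITION 3.3.** (*algorithm, advantage*) An $S$-bit algorithm reads the stream once and is in one of $2^S$ states between arrivals. It knows the parameters and the current time, and its computation and random bits are free. Its advantage is the absolute difference between its probabilities of reporting a cluster on the planted stream and on the noise stream.

**DEFINITION 3.4.** (*sharp, faint, memory exponent*) The cluster is sharp if $\rho^4d\ge32\ln n$, and faint if $\rho^4d=o(\ln n)$. Set
$$\beta=\begin{cases}0&\text{if }\alpha>1/2,\\ 1-2\alpha&\text{if }\alpha<1/2\text{ and the cluster is sharp},\\ \min\{1-\alpha,\ (1-2\alpha)/s\}&\text{if }\alpha<1/2\text{ and the cluster is faint}.\end{cases}$$
When $s=0$, the minimum is $1-\alpha$.

For $U\subseteq[d]$ let $\chi_U(x)=\prod_{i\in U}x_i$, and write $f=\sum_U\hat f(U)\chi_U$. We use the hypercontractive inequalities [19, Chapter 9]. For $0\le w\le1$ and $t\ge2$,
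$$\sum_Uw^{|U|}\hat f(U)^2\le\big(\mathbb E|f|^{1+w}\big)^{2/(1+w)},\tag{3.2}$$
$$\big(\mathbb E\|f\|^t\big)^{2/t}\le\sum_U(t-1)^{|U|}\|\hat f(U)\|^2.\tag{3.3}$$
In (3.3), $f$ may take values in a Hilbert space. This follows from the scalar case because the noise operator is an average, so it can only decrease norms pointwise.

## 4 Clustering Algorithms

An algorithm *succeeds* if, with high probability, it reports no cluster on the noise stream and outputs $\theta$ on the planted stream. The first and third algorithms below end with a search over all $2^d$ centers. This takes little memory but exponential time in $d$.

### 4.1 Sample

**LEMMA 4.1.** *There is a successful algorithm with $n^{1-\alpha+o(1)}$ bits.*

*Proof.* Store the first $\lceil d^3/p\rceil$ points. Find the $y\in\Omega$ whose ball $\{x:x\cdot y\ge\rho d/2\}$ holds the most stored points. If it holds at least $d$, output their coordinatewise majority.

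A noise point lies in a given ball with probability at most $e^{-\rho^2d/8}\le n^{-4}$. So, except with probability $2^dn^{-3d}$, every ball holds fewer than $d$ noise points. In the planted stream, with high probability $u\ge d^3/2$ cluster points are stored, they all lie in the ball of $\theta$, and their sum $z$ has $\theta_iz_i\ge\rho u/2>2d$ for all $i$. The chosen ball holds at least $u$ points, so it omits fewer than $d$ cluster points. Its majority is therefore $\theta$. ∎

### 4.2 Outlier Buffer

**LEMMA 4.2.** *If $\alpha<1/2$ and the cluster is sharp, there is a successful algorithm with $n^{1-2\alpha+o(1)}$ bits.*

*Proof.* Call $x,x'$ close if $x\cdot x'\ge\rho^2d/2$. Since $e^{-\rho^4d/8}\le n^{-4}$, with high probability two points are close exactly when both are cluster points.

Read the first half of the stream in batches of $b=\lceil n\ln n/\mu^2\rceil$ points, and keep one member of the first close pair found within a batch. A planted batch has two cluster points with probability at least $(bp)^2/5$. As $np^2b\to\infty$, a pair is found with high probability. Add up the points of the second half that are close to the kept point. With high probability there are at least $\mu$ of them, and the signs of the sum give $\theta$. ∎

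### 4.3 Moments

Fix a constant $a>0$. Let $i$ be the least odd integer above $a\ln n/\ln D$, and let $N=\binom di$.

**Algorithm 1 Moments**

1. For each $U\subseteq[d]$ of size $i$, maintain $M_U=\sum_t\chi_U(x_t)$.
2. At time $n$, find the $y\in\Omega$ that maximizes $F(y)=N^{-1}\sum_UM_U\chi_U(y)$.
3. Output $y$ if $F(y)\ge np\rho^i/2$. Otherwise report no cluster.

**LEMMA 4.3.** *If $as>1-2\alpha$ and $a(1-s)<\alpha$, then Algorithm 1 succeeds with $n^{a+o(1)}$ bits.*

*Proof.* Since $d/i=D^{1+o(1)}$, we have $N=n^{a+o(1)}$ and $\rho^{2i}=n^{a(s-1)+o(1)}$. Let $K(z)=N^{-1}\sum_{|U|=i}\chi_U(z)$. Then $F(y)=\sum_tK(x_t\circ y)$, where $\circ$ is the coordinatewise product. The mean of $F(y)$ is $0$ for the noise stream, and $np\rho^iK(\theta\circ y)$ for the planted stream with center $\theta$.

Each summand lies in $[-1,1]$ and has second moment at most $1/N+p$. By Bernstein's inequality and a union bound, with high probability every $F(y)$ is within
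$$O\big(\sqrt{d(n/N+\mu)}+d\big)=n^{\max\{1-a,\,\alpha\}/2+o(1)}$$
of its mean. By the two hypotheses, this is polynomially smaller than $np\rho^i=n^{\alpha-a(1-s)/2+o(1)}$.

It remains to check that $K(z)\le1-2/d$ unless $z$ is all ones. If $z$ is all minus ones, then $K(z)=-1$. Otherwise fix two coordinates of opposite sign. The sets $U$ containing exactly one of them cancel in pairs, and they form at least a $2/d$ fraction of all sets. ∎

**THEOREM 4.1.** *Assume (3.1). In each case of Definition 3.4, and for every $\delta>0$, there is a successful algorithm with at most $n^{\beta+\delta}$ bits.*

*Proof.* Lemmas 4.1 and 4.2 give the exponents $1-\alpha$ and $1-2\alpha$. If $\alpha>1/2$, Lemma 4.3 applies to every small $a>0$. If $0<(1-2\alpha)/s<a<1-\alpha$, it applies because $a-as<(1-\alpha)-(1-2\alpha)=\alpha$. ∎

## 5 Memory Lower Bounds

An algorithm can learn about $\theta$ in two ways. It can store individual points, each of which is unlikely to be useful but is very informative if it is. It can also accumulate many weak correlations. We remove the second possibility by changing the planted stream imperceptibly. We control the first by dividing the posterior into levels, and showing that the mass above each successive level is polynomially smaller.

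Until Theorem 5.2, assume that $\alpha<1/2$ and the cluster is faint. Fix $0<a<\beta$ and put $m=\lceil n^a\rceil$. Since $a<1-\alpha$ and $as<1-2\alpha$, there is a constant $\eta\in(0,1)$ such that $G=n^\eta$ satisfies
$$mp\le G^{-6},\qquad np^2m^s\le G^{-6}.\tag{5.1}$$
Implied constants may depend on $\eta$. We write $\langle f\rangle$ for the average of $f(\theta)$ over uniform $\theta$.

### 5.1 Blocks

Put $q=2mp$, $h=\lceil\ln^2n\rceil$ and $T=h\lceil n/(hm)\rceil\le2n/m$. In the *block problem*, the input is $T$ blocks $X=(x_1,\dots,x_m)$, and memory is restricted only between blocks. In the noise case all points are uniform. In the planted case each block independently, with probability $q$, has a cluster point at one random position. Given $\theta$, a planted block thus has density
$$g_\theta(X)=1+q(\Lambda_\theta(X)-1),\qquad\Lambda_\theta(X)=\frac1m\sum_{j=1}^m\ell_\theta(x_j).$$

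**LEMMA 5.1.** *An $m$-bit algorithm with advantage $\delta$ yields a deterministic algorithm for the block problem with $\exp(mn^{o(1)})$ states and advantage at least $\delta-o(1)$.*

*Proof.* The number of cluster points in a segment of $hm$ stream points is distributed as the number of values below $p$ among $hm$ uniform values in $[0,1]$. Let $\xi$ be the $(h+1)$-st smallest value. By Chernoff's bound, $\xi\ge1/(2m)$ except with probability $e^{-h/6}$. Given such a $\xi$, the count is binomial with parameters $h$ and $p/\xi\le q$.

To simulate a segment, draw $\xi$ and read $h$ blocks. Keep each with probability $\min\{1,p/(q\xi)\}$, and replace the others by fresh noise. Shuffle the $hm$ points and feed them to the given algorithm, stopping after $n$ points in all. This uses $hmd$ extra bits. It is exact in the noise case, and has total variation error at most $ne^{-h/6}=o(1)$ in the planted case. Finally, fix the random bits so that the advantage does not decrease. ∎

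### 5.2 The Spectrum of a Spread Posterior

Fix a constant $c_0$. Call $\gamma:\Omega\to[0,\infty)$ *spread* if $\langle\gamma\rangle\le1$ and $\max\gamma\le\exp(c_0\rho^2d)$. All estimates below are uniform over spread $\gamma$.

Let $H$ be the space of functions on the support of $\gamma$, with inner product $(f,f')=\langle\gamma ff'\rangle$ and norm $\|\cdot\|$. For a point $x$, the function $\theta\mapsto\ell_\theta(x)$ is a vector $\ell(x)\in H$, and
$$\ell(x)-1=\sum_{U\ne\emptyset}\rho^{|U|}\chi_U(x)\,\chi_U .$$
Define positive semidefinite operators on $H$ by
$$C_\sigma=\sum_{U\neq\emptyset}\sigma^{2|U|}\,\chi_U\otimes\chi_U .$$
Thus $C_\rho$ is the covariance of $\ell(x)$ for uniform $x$. The next lemma bounds the signal that any $m$ statistics can capture, even if they are chosen with knowledge of $\gamma$.

**LEMMA 5.2.** *For every constant $c\ge1$ and every orthogonal projection $\Pi$ on $H$ of rank at most $m$,*
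$$\|C_{c\rho}\|_F\le n^{o(1)},\qquad \operatorname{tr}(\Pi C_{c\rho})\le m^sn^{o(1)},$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Let $\sigma=\max\{c\rho,(D\ln D)^{-1/4}\}$. Faintness gives $\sigma^4d=o(\ln n)$. We have $(\chi_U,\chi_V)=\hat\gamma(U\triangle V)$. Grouping pairs by their symmetric difference $Z$ and using (3.2),
$$\|C_\sigma\|_F^2\le\sum_Z(2\sigma^2)^{|Z|}(1+\sigma^4)^{d-|Z|}\hat\gamma(Z)^2\le\exp\big(\sigma^4d+4c_0\sigma^2\rho^2d\big)=n^{o(1)}.$$
Since $c\rho\le\sigma$, this proves the first claim.

For the second, split $C_{c\rho}$ at degree $i=\lceil\ln m/\ln D\rceil$. Note that $i\le\rho^2d$, that $\rho^2d/i=D^{s+o(1)}$, and that $D^i=mn^{o(1)}$. The terms with $|U|\le i$ have total trace at most
$$\sum_{j\le i}\frac{(c^2\rho^2d)^j}{j!}\le\Big(\frac{ec^2\rho^2d}{i}\Big)^i=m^sn^{o(1)}.$$
The remaining terms are at most $(c\rho/\sigma)^{2i}C_\sigma$ in the semidefinite order. Here $(c\rho/\sigma)^2\le D^{s-1/2+o(1)}$ and $\operatorname{tr}(\Pi C_\sigma)\le\sqrt m\,\|C_\sigma\|_F$. So they contribute at most $m^{s-1/2}\sqrt m\,n^{o(1)}$. ∎

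### 5.3 Removing the Weak Signal

Now let $\Pi$ project onto the $m$ leading eigenvectors of $C_\rho$, or onto all of $H$ if $\dim H\le m$. Put
$$r(x)=\Pi(\ell(x)-1),\qquad\bar r(X)=\frac1m\sum_jr(x_j).$$
Expectations over points and blocks in this subsection are uniform. We have $\mathbb E\,r(x)=0$, and by Lemma 5.2,
$$\mathbb E\|\bar r(X)\|^2=\operatorname{tr}(\Pi C_\rho)/m\le Gm^{s-1}.\tag{5.2}$$

**DEFINITION 5.1.** (*good block*) A block $X$ is good for $\gamma$ if, for all $j\ne j'$,
$$\|r(x_j)\|^2\le Gm^s,\quad\|\bar r(X)\|^2\le Gm^{s-1},\quad|(r(x_j),r(x_{j'}))|\le G,\quad\langle\gamma\,\ell(x_j)\rangle\le G.$$

**LEMMA 5.3.** *A uniform block is good with probability at least $1-n^{-6}$. Moreover, $\mathbb E\langle\gamma\Lambda(X)\rangle^2\le n^{o(1)}$.*

*Proof.* Fix $t\ge2$ and let $C=C_{\rho\sqrt{t-1}}$. Apply (3.3) to the four functions $r(x)$, $\bar r(X)$, $(r(x),r(x'))$ and $\langle\gamma\,\ell(x)\rangle$. The right sides are at most
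$$\operatorname{tr}(\Pi C),\qquad\operatorname{tr}(\Pi C)/m,\qquad\|\Pi C\Pi\|_F^2,\qquad1+(1,C1).$$
By Lemma 5.2, these are at most $m^s$, $m^{s-1}$, $1$ and $1$, respectively, times $n^{o(1)}$. By Markov's inequality, each condition fails with probability at most $n^{o(1)}G^{-t/2}$. There are at most $4n^2$ conditions, so a large constant $t$ gives the first claim. The fourth bound with $t=2$ gives the second claim, by convexity. ∎

After $r$ is subtracted, what remains has small variance but may take very large values. The third condition of Definition 5.1 prevents those values from adding up in a common direction.

**LEMMA 5.4.** *Let $A\subseteq\Omega$, and set*
$$w(x)=\big(1_A,\ \ell(x)-1-r(x)\big),\qquad Y(X)=\sum_jw(x_j).$$
*For $0<z\le1/(2G)$,*
$$\mathbb E\big[1_{\rm good}\,e^{zY}\big]\le\exp(7z^2Gm^s).$$

*Proof.* We have $\mathbb Ew=0$. Since $\|1_A\|\le1$, the variance of $w$ is at most the $(m+1)$-st eigenvalue of $C_\rho$. Hence $\mathbb Ew^2\le\operatorname{tr}(\Pi C_\rho)/m\le Gm^{s-1}$.

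Let $J=\{j:zw(x_j)>1\}$. On a good block,
$$\sum_{j\in J}w(x_j)\le G|J|+\Big\|\sum_{j\in J}r(x_j)\Big\|\le G|J|+\sqrt{|J|Gm^s+|J|^2G}\le2G|J|+\sqrt{|J|Gm^s}.$$
Multiplying by $z$ gives at most $2|J|+z^2Gm^s$. Define $\psi(y)=y$ for $y\le1$ and $\psi(y)=2$ for $y>1$. Then, on a good block,
$$zY\le z^2Gm^s+\sum_j\psi(zw(x_j)).$$
For all real $y$ we have $e^{\psi(y)}\le1+y+6y^2$. Dropping the indicator and using independence, the expectation is at most $\exp(z^2Gm^s+6mz^2\,\mathbb Ew^2)$. ∎

### 5.4 Pruning the Posterior

Fix a deterministic block algorithm with $\exp(mn^{o(1)})$ states. Let $V_t$ be its state after $t$ blocks, and let $\nu_t$ be the distribution of $V_t$ in the noise case. States with $\nu_t(v)=0$ have probability zero in every process below, and are ignored. Set
$$k=\lceil2/\eta\rceil,\qquad B=n^2e^{\rho^2d},\qquad\tau_0=0,\qquad\tau_j=(n^6B)^j\ \ (j\ge1),\qquad\omega_j=2G^{-j}.$$

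**DEFINITION 5.2.** (*regular*) A function $R:\Omega\to[0,\infty)$ is regular if
$$\langle R\rangle\le1+1/G\qquad\text{and}\qquad\langle R\,1[R>\tau_j]\rangle\le\omega_j\quad\text{for }1\le j\le k.$$

For regular $R$ and $0\le i<k$, *level $i$* is the set $\{\theta:\tau_i<R(\theta)\le\tau_{i+1}\}$. Let $\gamma_i$ equal $R/\omega_i$ on level $i$ and $0$ elsewhere. Because $\ln n\le\rho^2d$, each $\gamma_i$ is spread, with $c_0$ depending only on $\eta$. Let $\bar r_i$ be the corresponding vector from Section 5.3.

For $\theta$ in level $i$, define
$$u_\theta(X)=q\,\bar r_i(X)(\theta),\qquad u'_\theta=u_\theta\,1[|u_\theta|\le1/4],\qquad g'_\theta=g_\theta-u'_\theta+\mathbb Eu'_\theta ,$$
where $\mathbb E$ is over a uniform block. Since $g_\theta\ge3/4$, the function $g'_\theta$ is a probability density. From $\mathbb Eu_\theta=0$ and $|u_\theta-u'_\theta|\le4u_\theta^2$ we get
$$g'_\theta\le2+\Lambda_\theta,\qquad g'_\theta\le g_\theta-u_\theta+4u_\theta^2+4\,\mathbb Eu_\theta^2.\tag{5.3}$$
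Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(g'_\theta\,\|\,g_\theta)\le\tfrac43\,\mathbb Eu_\theta^2.\tag{5.4}$$

We now define a modified planted process $\mathbb P'$. It draws $\theta$ uniformly, and the run starts *alive*. Along with the process we define
$$R_{t,v}(\theta)=\mathbb P'[V_t=v\text{ and the run is alive after step }t\mid\theta]\,/\,\nu_t(v).$$
These functions will always be regular. At time $0$ the function is identically $1$.

A dead run draws all its remaining blocks from $g_\theta$. A live run in state $v$ performs step $t$ as follows, using the levels and the densities $g'$ of $R=R_{t-1,v}$.

1. If $R(\theta)>\tau_k$, the run dies before the block is drawn.
2. Otherwise it draws $X$ from $g'_\theta$. It dies if $\Lambda_\theta(X)>B$, or if $X$ fails to be good for some $\gamma_i$.
3. Let $\tilde R_{t,v'}$ be defined like $R_{t,v'}$, counting the runs that have survived so far. The run dies if $\tilde R_{t,V_t}$ is not regular.

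Thus $R_{t,v'}$ equals $\tilde R_{t,v'}$ when the latter is regular, and is $0$ otherwise. Writing $\mathbb E_0$ for expectation in the noise case, we have
$$\tilde R_{t,V_t}(\theta)=\mathbb E_0\big[R_{t-1,V_{t-1}}(\theta)\,g'_\theta(X)\,1[\text{rules 1 and 2 are survived}]\ \big|\ V_t\big].\tag{5.5}$$
On a block good for all levels, the expression inside has $\theta$-average at most $\sum_i\omega_i(2+G)$, by (5.3). Hence every state satisfies
$$\langle\tilde R_{t,v}\rangle\le12G.\tag{5.6}$$

**LEMMA 5.5.** *Let $1\le j\le k$ and $\lambda=mG^2/\omega_{j-1}$. Fix $A\subseteq\Omega$, and if $j\ge2$ assume $\langle1_A\rangle\le12G/\tau_j$. Then for every $1\le t\le T$,*
$$\mathbb E_0\exp\Big(\lambda\big(\langle1_A\tilde R_{t,V_t}\rangle-\langle1_A\rangle\big)\Big)\le e^m.$$

*Proof.* Condition on $V_{t-1}=v$. Let $R=R_{t-1,v}$ and $Z=\langle1_AR\rangle$. Let $Z'(X)$ be the $\theta$-average of $1_A$ times the expression inside (5.5). If $X$ is not good for some level, which has probability at most $kn^{-6}$, then $Z'=0$. Suppose that $X$ is good for all levels.

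The levels $i\le j-2$ contribute at most
$$\tau_{j-1}\cdot3B\cdot12G/\tau_j=36Gn^{-6}$$
to $Z'$. There are no such levels when $j=1$.

For $i\ge j-1$, let $Y_i$ be the sum of Lemma 5.4 for $\gamma_i$ and $A$. By (5.2), (5.3) and goodness, level $i$ contributes at most
$$\omega_i\big(\langle1_A\gamma_i\rangle+2pY_i+8q^2Gm^{s-1}\big).$$
The terms $\omega_i\langle1_A\gamma_i\rangle$ sum to at most $Z$. Also $\lambda\omega_i\le mG^2$ for these levels. Finally $\lambda\le n^3$, because $mG^2\le n$ and $\omega_{j-1}\ge n^{-2}$. Therefore
$$\lambda(Z'-Z)\le\sum_{i\ge j-1}z_iY_i+O\big(p^2m^{2+s}G^3+n^{-2}\big),\qquad z_i=2p\lambda\omega_i\le2pmG^2.$$
By (5.1), $kz_i\le1/(2G)$. Apply Hölder's inequality to the at most $k$ factors $e^{z_iY_i}$, and then Lemma 5.4 with $z=kz_i$. Including the blocks that are not good, we obtain
$$\mathbb E_0\big[e^{\lambda(Z'-Z)}\mid V_{t-1}=v\big]\le\exp\big(O(p^2m^{2+s}G^5+n^{-2})\big).$$

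By (5.5) and Jensen's inequality, $\mathbb E_0\exp(\lambda\langle1_A\tilde R_{t,V_t}\rangle)\le\mathbb E_0e^{\lambda Z'}$. Rule 3 only decreases the functions, so we can iterate from the initial value $\langle1_A\rangle$. After at most $T\le2n/m$ steps, the accumulated exponent is
$$O(m\cdot np^2m^s\cdot G^5)+o(1)=O(m/G)+o(1)\le m.\qquad∎$$

**LEMMA 5.6.** *Under $\mathbb P'$, the run dies with probability $O(1/n)$.*

*Proof.* Since $T\le n$, it suffices to bound the loss from each rule in one step by $O(n^{-2})$.

Rule 1 loses at most $\omega_k\le2n^{-2}$.

For rule 2, we have $\mathbb E\Lambda_\theta^2\le(1+\rho^2)^d\le e^{\rho^2d}$. So the $g'_\theta$-probability of $\Lambda_\theta>B$ is at most $3\,\mathbb E\Lambda_\theta^2/B\le3n^{-2}$. The loss from blocks that are not good is at most the $\nu_{t-1}$-average of
$$\mathbb E\Big[1_{\text{not good}}\sum_i\omega_i\big(2+\langle\gamma_i\Lambda(X)\rangle\big)\Big].$$
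By Cauchy–Schwarz and Lemma 5.3, this is at most $n^{-3+o(1)}$.

For rule 3, fix a state $v$ for which $\tilde R_{t,v}$ is not regular. There are two cases.

1. If $\langle\tilde R_{t,v}\rangle>1+1/G$, take $j=1$ and $A=\Omega$.
2. Otherwise, for some $j$, the set $A=\{\theta:\tilde R_{t,v}(\theta)>\tau_j\}$ has $\langle1_A\tilde R_{t,v}\rangle>\omega_j$. By (5.6), $\langle1_A\rangle\le12G/\tau_j$. Also $\langle1_A\rangle\le\frac12\langle1_A\tilde R_{t,v}\rangle$, since $\tau_j\ge2$.

In both cases $A$ is a fixed set, and the exponent in Lemma 5.5 is at least $mG/2$ when $V_t=v$. Hence $\nu_t(v)\le e^{m-mG/2}$. There are only $\exp(mn^{o(1)})$ states, so those that are not regular have total $\nu_t$-probability at most $e^{-mG/3}$. By (5.6), rule 3 loses at most $12Ge^{-mG/3}\le n^{-2}$. ∎

### 5.5 The Bounds

**THEOREM 5.1.** *Assume (3.1), $\alpha<1/2$ and $\rho^4d=o(\ln n)$. For every constant $a$ with*
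$$0<a<\min\{1-\alpha,\ (1-2\alpha)/s\},$$
*every one-pass algorithm with $n^a$ bits has advantage $o(1)$.*

*Proof.* By Lemma 5.1, it suffices to treat the block algorithm of Section 5.4. Let $\mathbb P$ be the true planted distribution of $\theta$ and the blocks. Whether a run is alive is determined by $\theta$ and the past blocks, and $\mathbb P'$ differs from $\mathbb P$ only on live runs. The chain rule, with (5.1), (5.2) and (5.4), gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le T\sum_{i<k}\omega_i\cdot\tfrac43q^2Gm^{s-1}=O(np^2m^sG)=o(1).$$
By Pinsker's inequality, the two processes are within $o(1)$ in total variation.

Let $E$ be any set of final states. By Lemma 5.6 and regularity,
$$\mathbb P[V_T\in E]\le o(1)+\sum_{v\in E}\nu_T(v)\langle R_{T,v}\rangle\le o(1)+(1+1/G)\,\nu_T(E).$$
Applying this to the states that report a cluster, and to their complement, proves the theorem. ∎

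For sharp clusters we use the needle bound [5, Theorem 1.9]. In that problem, $n$ items are drawn from a domain of size at least $100n$. Either all are uniform, or each independently equals one hidden uniform item with probability $p$ and is otherwise uniform. A one-pass algorithm that distinguishes these cases with high probability needs $\Omega(1/(p^2n))$ bits.

**THEOREM 5.2.** *Assume (3.1). In each case of Definition 3.4, and for every $\delta>0$, $n^{\beta+\delta}$ bits suffice to detect the cluster and recover $\theta$ with high probability. If $\beta>0$, then $n^{\beta-\delta}$ bits do not suffice to detect it with high probability.*

*Proof.* By Theorems 4.1 and 5.1, only the lower bound for sharp clusters remains. Take a needle stream over $\Omega$ and flip every coordinate independently with probability $(1-\rho)/2$. This produces our two streams exactly, so $\Omega(n/\mu^2)$ bits are needed. ∎

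## 6 Discussion

**Evolving streams.** On an unbounded stream, restart the algorithm of Theorem 4.1 every $n$ steps. A single cluster that appears at an unknown time and lasts for $2n$ steps covers a whole run, and is found with high probability. Conversely, the memory must be spent even if no cluster ever appears.

**COROLLARY 6.1.** *Let $\mu=n^\alpha$ with $0<\alpha<1/2$, let $\omega(\log n)\le d\le n^{o(1)}$, and let $\epsilon^2=d-16\ln n$. Suppose that a one-pass algorithm decides, on every stream in $\Omega$ and with probability at least $0.9$, whether a core-micro-cluster exists at time $n$. Then for every $\delta>0$, on pure uniform noise it uses more than $n^{1-\delta}/\mu$ bits with probability at least $1/2$.*

*Proof.* Take $\rho^2d=32\ln n$. The cluster is faint, $s=0$, and Property 3.1 applies. Stop the algorithm and report a cluster as soon as it exceeds the stated memory. If the claim failed, the resulting algorithm would report a cluster with probability at most $0.6+o(1)$ on the noise stream, and at least $0.9-o(1)$ on the planted stream. This contradicts Theorem 5.1. ∎

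The proof uses correctness only on our two random streams. It therefore also covers any approximate method that can tell them apart.

**Gaussian data.** The bound for faint clusters does not depend on the data being binary.

**THEOREM 6.1.** *Assume (3.1), $\alpha<1/2$, $\rho^4d=o(\ln n)$ and $\rho^2d\ge128\ln n$. Let noise points be $N(0,I_d)$ and cluster points be $N(\rho\theta,I_d)$, with $\theta\in\Omega$. Then Theorems 4.1 and 5.1 hold with the same $\beta$.*

*Proof.* Taking the sign of each coordinate gives the binary model with a correlation in $[\rho/2,\rho]$. This proves the upper bound.

For the lower bound, take all densities and expectations over points relative to $N(0,I_d)$. In the orthonormal Hermite basis $(h_I)$, indexed by multi-indices $I$,
$$\ell_\theta(x)=e^{\rho\,\theta\cdot x-\rho^2d/2}=\sum_I\rho^{|I|}h_I(x)\,e_I(\theta),\qquad e_I(\theta)=\theta^I/\sqrt{I!}\,.$$
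Put $C_\sigma=\sum_{I\ne0}\sigma^{2|I|}e_I\otimes e_I$. Beyond this expansion, the proof of Theorem 5.1 uses four facts about the distribution of the points, and each remains true.

1. Inequality (3.3) holds for Hermite expansions [19, Chapter 11].
2. We have $\mathbb E\ell_\theta^2=e^{\rho^2d}$.
3. We have $\sum_{|I|=j}\|e_I\|^2\le d^j/j!$.
4. For independent uniform $\theta,\theta'$,
$$\|C_\sigma\|_F^2\le\mathbb E\big[\gamma(\theta)\gamma(\theta')e^{2\sigma^2\theta\cdot\theta'}\big]=\cosh(2\sigma^2)^d\sum_Z\tanh(2\sigma^2)^{|Z|}\hat\gamma(Z)^2.$$
By (3.2), this is at most $\exp(2\sigma^4d+4c_0\sigma^2\rho^2d)=n^{o(1)}$ for the $\sigma$ of Lemma 5.2. ∎

In terms of the distance $\Delta=\rho\sqrt d$ between the two means, faintness says that $\Delta=o((d\ln n)^{1/4})$. So the familiar $d^{1/4}$ limit of distance-based clustering [8, 4] also limits every one-pass algorithm with memory near $n/\mu^2$.

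## 7 Conclusion

We have determined, up to factors $n^{o(1)}$ and apart from two boundary cases, the one-pass memory needed to find a single emerging product cluster in uniform noise of dimension between $\omega(\log n)$ and $n^{o(1)}$. When the cluster has polynomially fewer than $\sqrt n$ points, an outlier buffer is optimal if its points can be recognized in pairs. Well below that threshold, no pruning rule or other summary is polynomially better than the cheaper of a sample and a table of moments.

Several questions remain open. They include the exponent inside the window $\rho^4d=\Theta(\ln n)$, the effect of several passes, dimensions polynomial in $n$, and whether the optimal memory can be reached in polynomial time.
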